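# Time-Invariant Sampling of Pulse Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A disjoint pulse stream is a signal of length $N$ made of $S$ separated, scaled copies of one unknown pulse of length $F$. It can have $K=SF$ nonzero entries, but the sampling theorem of Hegde and Baraniuk embeds all such signals stably with $O((S+F)\log N)$ independent random measurements. We determine how much of this saving survives when the sampler is invariant under a delay $T$. This class includes Fourier samples, moments, and filters followed by uniform decimation.

Write $S_T=\min(S,N/T)$. First, we prove that every such sampler with $M$ outputs has distortion $\kappa$ with $\log\kappa\ge cFS_T/M-C$. Thus bounded distortion requires $\Omega(K)$ samples whenever $T\le N/S$. Second, for $T\ge F$ and $M\ge C(N/T+S\log^2N+F)$, we show that a single random filter achieves $\log\kappa\le C(FS_T/M+\log^2N)$. Third, for spikes at least $4F$ apart, we show that $O(S\log N+F)$ random Fourier samples achieve $\log\kappa=O((S+F)\log^2N)$. The last result rests on a Turán–Nazarov inequality for separated blocks of frequencies, whose exponent is $S+F$ up to logarithms, in place of $SF$.

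## I. Introduction

Compressive sensing seeks to acquire a signal at a cost set by its number of degrees of freedom. Pulse streams are an attractive test of this principle. A train of $S$ copies of an unknown pulse of length $F$ occupies $K=SF$ samples, yet it has only about $S+F$ parameters. Hegde and Baraniuk [1] introduced this model and gave a sampling theorem at the rate $O((S+F)\log N)$ for matrices with independent entries.

Most architectures proposed for acquiring pulse streams have much more structure. They compute Fourier coefficients or moments, or they filter the input and sample it uniformly [2]–[5]. All of them are time invariant: the samples of a delayed signal can be computed linearly from the samples of the signal itself. For ordinary sparse signals this restriction costs only logarithmic factors [6]. Can the theorem of [1] likewise be improved to hold for some time-invariant sampler?

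We show that it cannot, and we quantify the loss. The relevant quantity is the distortion $\kappa$ of the embedding, which measures the noise amplification of the best possible decoder. In the range specified in Corollary 1, the optimal trade-off is
$$M\,\log\kappa\;\asymp\;SF .$$
Saving a factor $w$ over the naive rate $K$ therefore amplifies noise by $e^{\Theta(w)}$.

First, we prove the lower bound for every sampler that is invariant under some delay $T\le N/S$, with a weaker bound for longer delays. No assumption is made on its frequencies, weights or linear post-processing. Second, we show that a random filter followed by decimation matches the bound for $T\ge F$, up to a constant factor and an additive $O(\log^2N)$ in $\log\kappa$. This holds once $M\ge C(N/T+S\log^2N+F)$. Third, we treat Fourier samples, for which $T=1$. Here our upper bound requires spike separation $4F$. It matches the lower bound, up to logarithmic factors in $\log\kappa$, when $S\asymp F$ and $M$ is at the rate of [1].

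Section II fixes notation and recalls three tools. Section III defines time-invariant samplers, and Section IV states the sampling theorems. Section V discusses related work and open questions. The proofs are in the appendices.

## II. Background

### A. Pulse streams and distortion

Signals in $\mathbb R^N$ are indexed by $0,\dots,N-1$. Fix integers with $\Delta\ge F$ and $S\Delta\le N$. The *disjoint pulse stream model* $\mathcal M$ of [1] consists of the circular convolutions $x*h$ in which:

- $h$ is supported in $\{0,\dots,F-1\}$;
- $x$ has at most $S$ nonzero entries, at circular distance at least $\Delta$ from one another.

Let $\mathcal S$ be the set of unit vectors in $\mathcal M-\mathcal M$. For $\Phi\in\mathbb R^{M\times N}$, put
$$\alpha=\inf_{z\in\mathcal S}\|\Phi z\|,\qquad \beta=\sup_{z\in\mathcal S}\|\Phi z\|,\qquad \kappa(\Phi)=\beta/\alpha,$$
with $\kappa=\infty$ if $\alpha=0$.

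Suppose that $\beta=1$ and that the samples carry noise of norm at most $\epsilon$. Then the minimax reconstruction error on $\mathcal M$ lies between $\kappa\epsilon$ and $2\kappa\epsilon$. The embedding property in [1, Theorem 1] gives $\kappa=O(1)$.

Throughout, $N\ge2$ and $M,T\le N$. The letters $c,C$ denote positive absolute constants, and $e(\theta)=e^{2\pi i\theta}$. Integrals and measures refer to $\mathbb R/\mathbb Z$. The norm $\|\cdot\|$ is Euclidean, also for matrices and for coefficient vectors of polynomials. The nuclear norm is $\|\cdot\|_*$.

### B. Three tools

*1) Nazarov's inequality for large sets* [8]. If $p$ is a trigonometric polynomial with at most $r$ nonzero terms and $|E|\ge1/2$, then
$$\int_E|p|^2\ \ge\ e^{-Cr(1-|E|)}\int|p|^2. \tag{1}$$

*2) Sign patterns* [9]. A family of $P\ge v$ real polynomials of degree at most $8$ in $v$ variables takes at most $(CP/v)^v$ sign patterns in $\{-,0,+\}^P$.

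*3) Szegő's determinant inequality.* Let $\Sigma(\theta)$ be a continuous, positive semidefinite $r\times r$ matrix function. Write $G(\theta)=\sum_{j=0}^{m-1}g_je(j\theta)$ with $g_j\in\mathbb C^r$. The Hermitian form $\mathcal Q(g)=\int G^*\Sigma G$ on $\mathbb C^{mr}$ satisfies
$$\log\det\mathcal Q\ \ge\ m\int\log\det\Sigma. \tag{2}$$
Indeed, $\mathcal Q$ is the average over $\theta$ of the forms $m^{-1}\sum_{i<m}(G^*\Sigma G)(\theta+i/m)$. Each of these is unitarily equivalent to $\bigoplus_i\Sigma(\theta+i/m)$, and $\log\det$ is concave.

## III. Models for Time-Invariant Samplers

### A. General model

Let $\sigma$ denote delay by one sample.

**Definition 1.** A matrix $\Phi\in\mathbb R^{M\times N}$ is *$T$-invariant* if there is an $M\times M$ matrix $A$ such that $\Phi\sigma^Tz=A\Phi z$ for all $z$ supported in $[0,N-T)$.

*1) Examples.* The real and imaginary parts of Fourier samples $\sum_tz_te(\omega t)$, at arbitrary real frequencies, form a $1$-invariant sampler. So do the first $M$ moments, and the final state of any linear time-invariant system with $M$ states.

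*2) Post-processing.* If $\Phi$ is $T$-invariant and $B$ is invertible, then $B\Phi$ is $T$-invariant. The class therefore allows arbitrary nonzero weights and arbitrary preconditioning.

### B. Special case: filtering and decimation

Cut $z$ into $n=\lceil N/T\rceil$ frames $z^{(0)},\dots,z^{(n-1)}\in\mathbb R^T$, padding the last with zeros. Given $g_0,\dots,g_{m-1}\in\mathbb R^T$, and $g_j=0$ for other $j$, define
$$(\Phi z)_i=\sum_j\langle g_{i-j},z^{(j)}\rangle,\qquad 0\le i<M=m+n-1. \tag{3}$$
This is one filter with $mT$ taps, followed by keeping every $T$th output. It is $T$-invariant, with $A$ a shift.

When the taps are independent standard Gaussians, we call (3) the *random filter*, following [5]. For $T=N$ it is an i.i.d. Gaussian matrix. The parameter $T$ thus interpolates between full time invariance and the setting of [1].

## IV. Sampling Theorems

### A. Arbitrary time-invariant samplers

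Recall that $S_T=\min(S,N/T)$.

**Theorem 1.** *Every $T$-invariant $\Phi\in\mathbb R^{M\times N}$ satisfies*
$$\log\kappa(\Phi)\ \ge\ c\,\frac{FS_T}{M}-C.$$
*In particular, if $T\le N/S$, then $M(1+\log\kappa(\Phi))\ge cK$.*

The proof is in Appendix A. It finds a modulation frequency and a pulse to which the sampler pays little attention. It then smooths the pulse amplitudes to obtain a signal exponentially close to $\ker\Phi$.

The spike locations in this construction are fixed in advance, so revealing them to the decoder does not help. The bound also applies to every model containing $\mathcal M$, including models with overlapping pulses. For $S=F$, $T\le N/S$ and $M=O((S+F)\log N)$, it gives $\kappa\ge c\exp(c\sqrt K/\log N)$.

The theorem also covers any $M$ consecutive outputs of a decimated filter, with $M+2n$ in place of $M$. To see this, truncate the filter to the frames in use and append its remaining outputs with weights tending to zero.

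### B. Random filters

**Theorem 2.** *Let $T\ge F$, $M\ge2\lceil N/T\rceil$ and $M\ge C(S\log^2N+F)$. With probability at least $1-1/N$, the random filter (3) satisfies*
$$\log\kappa(\Phi)\ \le\ C\left(\frac{FS_T}{M}+\log^2N\right).$$

The proof is in Appendix B. The guarantee is uniform over all pulses, amplitudes and admissible locations, with no spectral flatness assumption. Together, the two theorems determine the order of the optimal exponent.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose also that $M\le cFS_T/\log^2N$. Then*
$$\inf_{\Phi\ T\text{-invariant}}\ \log\kappa(\Phi)\ \asymp\ \frac{F\min(S,N/T)}{M}.$$

For example, take $T=\lfloor N/S\rfloor$. The optimum is then $\Theta(K/M)$ throughout the range $C(S\log^2N+F)\le M\le cK/\log^2N$.

### C. Special case: Fourier samples

**Theorem 3.** *Let $\Delta\ge4F$, and let $M\ge C(S\log N+F)$ be even. Let $\Phi$ record the real and imaginary parts of $M/2$ Fourier samples at independent uniform frequencies. With probability at least $1-1/N$,*
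$$\log\kappa(\Phi)\le C(S+F)\log^2N.$$

For $S=F$ and $M\asymp S\log N$, Theorems 1 and 3 show that $\log\kappa$ is of order $\sqrt K$ up to logarithmic factors. Applying the Turán–Nazarov inequality [7], [8] to the $2K$ nonzero entries of a difference would give only $\log\kappa=O(K+\log N)$. The improvement comes from the next result.

**Theorem 4.** *Let $p\ne0$ be a polynomial of degree less than $N$, and let $F\le N$. Suppose its exponents lie in $s$ blocks of at most $3F$ consecutive integers, with at least $F$ integers between successive blocks. Then*
$$|p(e(\omega))|\ \ge\ \exp\big(-C(s+F)\log^2N\big)\,\|p\|$$
*on a set of frequencies of measure at least $1/50$.*

The coefficients of different blocks may be unrelated. Theorems 3 and 4 are proved in Appendix C.

## V. Discussion and Conclusions

Invariance under a delay $T\le N/S$ removes the advantage of the pulse stream model at bounded distortion. Below the rate $K$, each further saving is paid for exponentially in noise amplification. In the range of Corollary 1, a single random filter pays the least possible price, up to the constant in the exponent.

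Several questions remain. For $T<F$, we have matched Theorem 1 only in the case described after Theorem 3. We do not know whether the additive $\log^2N$ in Theorem 2 can be removed. Our upper bounds concern the embedding and do not supply an efficient decoder.

The closest earlier work is [1], although our proofs do not use its sampling theorem. The finite rate of innovation schemes [2]–[4] assume a known pulse. Matusiak and Eldar [10] allow unknown pulses but do not exploit a common shape. Saligrama and Zhao [11] use shift invariance to handle an unknown autoregressive filter of constant order. Theorem 1 shows that invariance becomes an obstacle when the pulse has many parameters.

Restricted isometry theorems for Fourier and circulant matrices [6], [12] apply to pulse streams at the rate $K\operatorname{polylog}N$. Lee and Junge [13] reach nearly additive rates for subsampled blind deconvolution, using random dictionaries and spectral flatness. Jung and Walk [14] study embeddings of sparse convolutions by concentrating random matrices. We know of no earlier trade-off between rate and distortion for time-invariant sampling with an unknown pulse.

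Several ingredients of our proofs are borrowed. Trace arguments for sampling density go back to Landau [15]. Powers of a box or Fejér kernel are a standard source of exponential ill-conditioning, as in Moitra's bound for Vandermonde matrices [16]. Lemma 2 combines Maurey's empirical method, as used in [6], with the sign estimator of one-bit sensing [17]. Producing too many concentrated functions from a single one is a familiar route to uncertainty principles [7], [18]. Lemma 4 is a direct consequence of a theorem of Karp and Purbhoo [19].

## Appendix A

This appendix proves Theorem 1. We begin with a weighted polynomial inequality.

**Lemma 1.** *Let $k\ge1$ and $d\ge25$ be integers, $D=kd$, and $t_j=-1+2j/D$ for $0\le j<D$. If $R(t)=(1-t^2)^kP(t)$, where $P$ is a complex polynomial of degree less than $k$, then*
$$\max_{[-1,1]}|R|^2\le\frac{200}{d}\sum_j|R(t_j)|^2.$$

*Proof.* Normalize so that $\max|R|=|R(t_*)|=1$. Then $|P|\le(4/3)^k$ on $[-1/2,1/2]$. Chebyshev's growth inequality gives $|P|\le(16/3)^k$ on $[-1,1]$. Hence $1-t_*^2\ge3/16$, so $|t_*|<0.91$.

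Bernstein's inequality gives $|R'|\le10k$ on $[-0.95,0.95]$. Therefore $|R|\ge1/2$ within distance $1/(25k)$ of $t_*$. That interval contains at least $\lfloor d/25\rfloor\ge d/50$ of the points $t_j$. ∎

**Step 1: reduction to matrices.** If $M<F$, some single pulse lies in $\ker\Phi$ and $\kappa=\infty$. So assume $M\ge F$. Put
$$T'=T\lceil\Delta/T\rceil,\qquad S'=\min(S,\lfloor N/T'\rfloor).$$
Either $T'=T$ or $T'<2\Delta$, so $S'\ge\lfloor S_T/2\rfloor$.

Identify $X\in\mathbb C^{S'\times F}$ with the signal whose value at position $jT'+f$ is $X_{jf}$. Extend $\Phi$ complex-linearly. Real matrices of rank one belong to $\mathcal M$. The real and imaginary parts of a complex matrix of rank one therefore belong to $\mathcal M-\mathcal M$. Using the singular value decomposition for the second inequality, we get
$$\|\Phi X\|\ge\alpha\|X\|\ \text{ if }\operatorname{rank}X=1,\qquad \|\Phi X\|\le\beta\|X\|_*\ \text{ for all }X. \tag{4}$$
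By Definition 1, shifting the rows of a kernel element downward gives another kernel element, provided it stays within the $S'$ rows.

Set
$$d=\lceil800M/F\rceil,\qquad L=36d,\qquad k=\lfloor S'/(3L)\rfloor,\qquad D=kd.$$
Since $k\ge cFS_T/M-2$, it suffices to prove $\kappa\ge2^k/13$. We may assume $k\ge1$.

**Step 2: choosing a frequency.** Let $w_j=(1-t_j^2)^k$ and $W=\operatorname{diag}(w_j)$. Let $\Pi_\theta$ be the orthogonal projection of $\mathbb C^D$ onto
$$\{(w_jP(t_j)e(j\theta))_j:\deg P<k\}.$$
The average $\int\Pi_\theta\,d\theta$ is the diagonal part of $\Pi_0$. By Lemma 1, its entries are at most $200/d$.

Let $Q$ be the orthogonal projection of $\mathbb C^{D\times F}$ onto the orthogonal complement of $\{Y:\Phi(WY)=0\}$. Its rank is at most $M$. Hence
$$\int\operatorname{tr}\big(Q(\Pi_\theta\otimes I_F)\big)\,d\theta\le200M/d\le F/4.$$
Fix $\theta$ for which this trace is at most $F/4$, and write $\Pi=\Pi_\theta\otimes I_F$.

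**Step 3: choosing a pulse.** The positive operator $B=\Pi Q\Pi$, acting on the range of $\Pi$, has fewer than $F$ eigenvalues above $1/2$. Let $p=(w_je(j\theta))_j$. There is then a unit vector $h\in\mathbb C^F$ such that $ph^{\mathsf T}$ is orthogonal to all the corresponding eigenvectors.

Solve $(I-B)U=ph^{\mathsf T}$ in the span of the remaining eigenvectors, and put $Y=(I-Q)U$. Then
$$\Phi(WY)=0,\qquad\Pi Y=ph^{\mathsf T},\qquad\|Y\|^2=\langle(I-B)U,U\rangle\le2\|p\|^2.$$
Put $v=Wp$ and $E=W(Y-ph^{\mathsf T})$. Since $Y-ph^{\mathsf T}$ is orthogonal to the range of $\Pi$,
$$\Phi(vh^{\mathsf T}+E)=0,\qquad\|E\|\le\|p\|. \tag{5}$$
Moreover, every column of $E$ is orthogonal to $(P(j)e(j\theta))_j$ whenever $\deg P<k$.

**Step 4: smoothing.** Let $b_0$ be the uniform probability vector on $\{0,\dots,L-1\}$. Let $b$ be its $(k+1)$-fold convolution power, modulated by $e(j\theta)$. Convolving the columns in (5) with $b$ uses at most $(k+1)L+D\le3kL\le S'$ rows. Shift invariance of the kernel and (4) give
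$$\alpha\|b*v\|\le\beta\|b*E\|_*. \tag{6}$$
Demodulating the rows changes neither norm, so we estimate both with $\theta=0$.

The entries of $b*v$ sum to $\sum_jw_j^2=\|p\|^2$. By the Cauchy–Schwarz inequality,
$$\|b*v\|\ge\|p\|^2/\sqrt{3kL}. \tag{7}$$

Let $\mathcal U\subset\mathbb C^D$ be the orthogonal complement of the polynomials of degree less than $k$. For a unit vector $u\in\mathcal U$, write $\hat u(\omega)=\sum_ju_je(j\omega)$. Subtracting the Taylor polynomial of $e(j\omega)$ gives
$$|\hat u(\omega)|\le\sqrt D\,\frac{(2\pi D|\omega|)^k}{k!}\le\sqrt D\,(2\pi e\,d|\omega|)^k.$$
The same bound holds for $(\sum_i|\hat u_i(\omega)|^2)^{1/2}$, where $(u_i)$ is an orthonormal basis of $\mathcal U$.

For $|\omega|\le1/2$ we have $|\hat b(\omega)|\le(2L|\omega|)^{-k}|\hat b_0(\omega)|$. Also $\pi e\,d/L<1/4$ and $\int|\hat b_0|^2=1/L$. Thus convolution with $b$ has Hilbert–Schmidt norm at most $4^{-k}\sqrt{D/L}$ on $\mathcal U$. It follows that
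$$\|b*E\|_*\le4^{-k}\sqrt{D/L}\,\|p\|. \tag{8}$$

Lemma 1 with $P=1$ gives $\|p\|^2\ge d/200$. Combining (6)–(8),
$$\frac\alpha\beta\le\frac{4^{-k}\sqrt{3kD}}{\|p\|}\le\sqrt{600}\;k\,4^{-k}\le13\cdot2^{-k}.\qquad∎$$

## Appendix B

This appendix proves Theorem 2. A signal with a concentrated spectrum is more likely to be missed by the filter, but there are fewer such signals. We measure both effects with the same quantity.

For $z\in\mathbb R^N$, let $\tilde z(\theta)=\sum_jz^{(j)}e(j\theta)\in\mathbb C^T$, so that $\int\|\tilde z\|^2=\|z\|^2$. Define
$$\mu_z(j)=\big|\{\theta:\|\tilde z(\theta)\|>2^{-j}\}\big|,\qquad I_z(J)=\sum_{j=0}^{J-1}\mu_z(j).$$

**Step 1: one signal.** Fix $z$ and write $\Phi z=\Gamma g$, where $g\in\mathbb R^{mT}$ lists the taps. Markov's inequality gives
$$\Pr(\|\Gamma g\|\le2^{-J})\le e^{1/2}\,\mathbb E\,e^{-4^J\|\Gamma g\|^2/2}=e^{1/2}\det(I+4^J\Gamma^{\mathsf T}\Gamma)^{-1/2}.$$
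We have $\|\Gamma g\|^2=\int|\tilde z^{\mathsf T}G|^2$, with $G$ as in (2). By (2), the logarithm of the determinant is at least
$$m\int\log(1+4^J\|\tilde z\|^2)\ \ge\ m\,I_z(J)\log4.$$
Hence
$$\Pr(\|\Phi z\|\le2^{-J})\le2\cdot2^{-mI_z(J)}. \tag{9}$$

**Step 2: spectral spreading.** Let $z\in\mathcal S$. Since $T\ge F$, a pulse meets each residue class modulo $T$ at most once, or twice if it wraps around. Each coordinate of $\tilde z$ therefore has at most $\min(4S,n)\le4S_T$ terms.

If $\mu_z(j)\le1/2$, apply (1) to each coordinate on the set $\{\|\tilde z\|\le2^{-j}\}$ and sum. This gives $4^{-j}\ge e^{-CS_T\mu_z(j)}$. In all cases, then, $\mu_z(j)\ge\min(1/2,cj/S_T)$. Summing over $j$,
$$I_z(J)\ge cJ\min(1,J/S_T)\qquad(J\ge2). \tag{10}$$

**Step 3: counting signals.** We need two covering lemmas.

**Lemma 2.** *Let $\mathcal D$ be a set of at most $N^C$ unit vectors in $\mathbb R^N$, each supported on an interval of length at most $T$. Let $\mathcal C\subset\mathbb R^{\mathcal D}$ be the convex hull of the vectors*
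$$a_{\theta,\xi}=\big(\operatorname{Re}\langle\xi,\tilde\psi(\theta)\rangle\big)_{\psi\in\mathcal D},\qquad\theta\in\mathbb R/\mathbb Z,\quad\xi\in\mathbb C^T,\ \|\xi\|=1.$$
*For $c/N\le t\le1$, the set $\mathcal C$ has a partition into at most $\exp(Ct^{-2}\log^2N)$ parts of $\ell_\infty$-diameter at most $t$.*

*Proof.* Each $\tilde\psi$ has norm $1$ at every $\theta$ and is $2\pi N$-Lipschitz. Write a given $a\in\mathcal C$ as $\mathbb E\,a_{\theta,\xi}$, and draw $\ell$ independent copies $(\theta_i,\xi_i)$. Round each $\theta_i$ to a point $\theta_i'$ in a fixed grid of size $O(N/t)$, so that each $\tilde\psi$ moves by at most $t/8$.

Independently, draw standard Gaussian vectors $\gamma_i$ in $\mathbb C^T=\mathbb R^{2T}$. Put
$$a'(\psi)=\frac{\sqrt{\pi/2}}{\ell}\sum_{i=1}^\ell\operatorname{sign}\big(\operatorname{Re}\langle\xi_i,\gamma_i\rangle\big)\operatorname{Re}\langle\gamma_i,\tilde\psi(\theta_i')\rangle .$$
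Its mean is within $t/8$ of $a(\psi)$. The summands are independent, and each has the absolute value of a standard normal variable. For $\ell=\lceil Ct^{-2}\log N\rceil$, subgaussian concentration and a union bound give $\|a'-a\|_\infty\le t/4$ with probability at least $1/2$.

For fixed $(\gamma_i)$, the vector $a'$ ranges over a list of at most $(CN/t)^\ell$ values, and the list does not depend on $a$. Take any finite subset of $\mathcal C$ with pairwise distances above $t/2$. By averaging, some choice of $(\gamma_i)$ puts at least half of its points within $t/4$ of the list. Distinct points use distinct list entries, so the subset has size at most $2(CN/t)^\ell$. A maximal such subset gives the required partition. ∎

**Lemma 3.** *For $J\ge1$ and $I>0$, the set $\{z\in\mathcal S:I_z(J+5)\le I\}$ has a partition into at most*
$$\exp\big(CF(J+\log N)+C(J+SI)\log^2N\big)$$
*parts of diameter at most $2^{-J}$.*

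*Proof.* Put $\eta=2^{-J}/40$. For each $z$, fix a representation $z=x_1*h_1-x_2*h_2$. The two terms may nearly cancel, so we discretize the subspaces spanned by the pulses rather than the pulses themselves.

*Classifying the pulses.* Divide $[0,N)$ into cells of length $F$, the last possibly shorter. A pulse meets at most three cells, and a cell meets at most two pulses of each stream.

A *pattern* is a cell together with a list of at most four circular shifts, each assigned to $h_1$ or $h_2$. There are at most $N^C$ patterns. Each defines a matrix $H$, linear in $(h_1,h_2)\in\mathbb R^{2F}$, whose columns are the shifted pulses restricted to the cell. On each cell, $z$ lies in the range of some such $H$ of full column rank. The empty pattern is allowed.

When $H$ has full column rank, the projection onto its range is
$$H\operatorname{adj}(H^{\mathsf T}H)H^{\mathsf T}/\det(H^{\mathsf T}H).$$
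Classify $(h_1,h_2)$ by the signs of all the denominators, and of all entries of the numerators minus $\lambda\det(H^{\mathsf T}H)$. Here $\lambda$ runs through a grid of spacing $\eta/N$ covering $[-1,1]$.

These are at most $N^C/\eta$ polynomials of degree at most $8$, so there are at most $(N/\eta)^{CF}$ classes. Within a class, the same patterns have full rank, and the corresponding projections differ by at most $\eta$ in operator norm.

Fix a class and a representative pair in it. For every two patterns on the same cell, choose an orthonormal basis of the sum of their ranges at that pair. Let $\mathcal D$ be the union of these bases. It satisfies the hypothesis of Lemma 2.

Two signals $z,z'$ in the class occupy at most $12S$ cells. Projecting cell by cell gives
$$z-z'=u_0+r,\qquad\|r\|\le2\eta, \tag{11}$$
where $u_0$ lies in the span of at most $s=96S$ orthonormal members of $\mathcal D$.

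Split each class further according to the integers $\lceil S\mu_z(j)\rceil$ for $0\le j<J+5$. This multiplies the number of classes by at most $(S+1)^{J+5}$.

*Halving the diameter.* Let $\mathcal A$ be a subset of one resulting class, with diameter at most $\rho=2^{-j}$, where $-1\le j<J$. Let $\mu$ be the common value of $\lceil S\mu_z(j+5)\rceil/S$ on $\mathcal A$.

Fix $z_*\in\mathcal A$. For $z\in\mathcal A$, let $R_z$ be the set where $\|\tilde z\|$ or $\|\tilde z_*\|$ exceeds $\rho/32$. Then $|R_z|\le2\mu$. Define a linear functional on $\mathbb R^N$ by
$$\varphi_z(v)=\operatorname{Re}\int_{R_z}\langle\tilde z-\tilde z_*,\tilde v\rangle.$$
It has norm at most $\rho$, and
$$|\langle z-z_*,v\rangle-\varphi_z(v)|\le\rho\|v\|/16.$$
Since $\int_{R_z}\|\tilde z-\tilde z_*\|\le\rho\sqrt{2\mu}$, the restriction of $\varphi_z$ to $\mathcal D$ lies in $\rho\sqrt{2\mu}\,\mathcal C$.

By Lemma 2, we can split $\mathcal A$ into at most $\exp(C(1+S\mu)\log^2N)$ parts, within each of which
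$$\max_{\psi\in\mathcal D}|\varphi_z(\psi)-\varphi_{z'}(\psi)|\le\rho/(8\sqrt s).$$
For $z,z'$ in one part, put $u=z-z'$. Using (11),
$$\|u\|^2\le\frac\rho8\|u\|+(\varphi_z-\varphi_{z'})(u)\le\frac\rho8\|u\|+\frac\rho8(\|u\|+2\eta)+4\eta\rho.$$
As $\eta\le\rho/40$, this forces $\|u\|\le\rho/2$.

Apply this refinement for $j=-1,\dots,J-1$. The corresponding values of $1+S\mu$ sum to at most $2(J+1)+SI$, which gives the stated count. ∎

**Step 4: the union bound.** Let $C_1$ be a large constant, and assume $M\ge C_1(S\log^2N+F)$. Put
$$J_0=\lceil C_1(FS_T/M+\log N)\rceil,\qquad B=\lceil2\log_2N\rceil+6.$$
For $z\in\mathcal S$ we have $I_z(J_0)\ge c/N$ by (10), while $I_z(J)\le J$ always. So $I_z$ cannot double at each of $C_2\log N$ successive steps of length $B$, where $C_2$ depends only on $C_1$.

Consequently, every $z\in\mathcal S$ belongs to one of the sets
$$\mathcal S_{J,I}=\{z\in\mathcal S:\ I\le I_z(J)\le2I,\ \ I_z(J+B)\le4I\},$$
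where $I$ is an integer power of $2$ and $J_0\le J\le J_1:=J_0+C_2B\log N$.

If $\mathcal S_{J,I}$ is nonempty, (10) gives
$$MI\ge cJ\min(M,MJ/S_T)\ge cC_1FJ,\qquad SI\ge cJ. \tag{12}$$
Apply Lemma 3 at level $J+B-5$. It partitions $\mathcal S_{J,I}$ into parts of diameter at most $2^{-J-1}N^{-2}$. By (12), the logarithm of their number is at most
$$C(FJ+SI\log^2N)\le(C'/C_1)\,MI,$$
with $C'$ independent of $C_1$.

Choose one point from each part. Since $m\ge M/2$, (9) shows that, for large $C_1$, all chosen points satisfy $\|\Phi z\|>2^{-J}$ except with probability $2e^{-MI/4}$. By (12), these probabilities sum over all $(J,I)$ to at most $N^{-2}$.

Finally, $\mathbb E\|\Phi\|^2=mN\le N^2$, so $\|\Phi\|\le N^2$ except with probability $N^{-2}$. Outside these exceptional events, every $z\in\mathcal S_{J,I}$ satisfies $\|\Phi z\|\ge2^{-J-1}$. Hence $\kappa\le N^22^{J_1+1}$. ∎

## Appendix C

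This appendix proves Theorems 4 and 3, in that order. The Mahler measure of a polynomial $W$ is $\operatorname{Mah}(W)=\exp\int\log|W(e(\omega))|\,d\omega$.

**Lemma 4.** *Let $f_1,\dots,f_J$ be linearly independent polynomials whose Wronskian $W$ has $r$ nonzero roots, counted with multiplicity. Every $J\times J$ minor of their coefficient matrix has modulus at most $2^r\operatorname{Mah}(W)$.*

*Proof.* Write $W=a\prod_{i=1}^\nu(\zeta+\rho_i)$. Let $\xi_t$ be the minor on the exponents $t_1<\dots<t_J$. Associate with $t$ the partition $\lambda$ given by $\lambda_{J+1-i}=t_i-i+1$.

We use the following statement [19, Theorem 1.3(v)]. Up to a common factor, the Plücker coordinates $\xi_t\prod_it_i!$ are the eigenvalues of the operators
$$\sum_{\substack{X\subset\{1,\dots,\nu\}\\|X|=|\lambda|}}\ \sum_{\pi\in\mathfrak S_X}\chi^\lambda(\pi)\,\pi\prod_{i\notin X}\rho_i$$
on a common eigenvector in a unitary representation of $\mathfrak S_\nu$. Here $\chi^\lambda$ is the irreducible character indexed by $\lambda$.

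Let $V(t)=\prod_{i<j}(t_j-t_i)\ge1$. Frobenius's dimension formula says that $\chi^\lambda(1)/|\lambda|!=V(t)/\prod_it_i!$. Thus $V(t)\xi_t$ is the common factor times an eigenvalue of
$$\sum_XP_X^\lambda\prod_{i\notin X}\rho_i,$$
where $P_X^\lambda$ is the orthogonal projection onto the $\lambda$-isotypic component for $\mathfrak S_X$.

These projections sum over $\lambda$ to the identity. The Cauchy–Binet formula gives $W=\sum_tV(t)\xi_t\zeta^{|\lambda|}$, so the common factor is $a$. Therefore, by Jensen's formula,
$$|\xi_t|\le|a|\prod_i(1+|\rho_i|)\le2^r\operatorname{Mah}(W).\qquad∎$$

**Proof of Theorem 4.** From $p$ we build many polynomials that are small wherever $p$ is small. A trace bound then shows that $p$ cannot be small on too large a set.

*Step 1: selecting blocks.* Normalize $\|p\|=1$ and discard empty blocks, so that $s\le N$. Put $\Lambda=N^{C_3(s+F)}$, with $C_3$ a large constant.

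Let $J_i$ count the blocks of norm at least $\Lambda^{-i}$. Since $1\le J_1\le J_2\le\dots\le s$, some $i\le\log_2s+1$ satisfies $J_{i+1}\le2J_i$. Put $J=J_i$ and $\tau=\Lambda^{-i}$.

Let $q$ be the sum of the blocks of norm at least $\tau/\Lambda$. It has at most $2J$ blocks, and $|p-q|\le N\tau/\Lambda$ on the unit circle. Let $f_1,\dots,f_J$ be the blocks of norm at least $\tau$, each rescaled to norm $1$, and let $W$ be their Wronskian.

Choosing the largest coefficient of each $f_b$ gives a diagonal minor of modulus at least $(3F)^{-J/2}$. The exponents of $W$ lie in an interval of length at most $3JF$, so $W$ has at most $3JF$ nonzero roots. Lemma 4 gives
$$\operatorname{Mah}(W)\ge2^{-4JF}. \tag{13}$$

*Step 2: a large space of polynomials.* For a tuple $\phi=(\phi_0,\dots,\phi_{J-1})$ of polynomials of degree less than $F$, define
$$\mathcal L_\phi f=\sum_{j<J}\phi_j(\zeta)\,\zeta^jf^{(j)}(\zeta).$$
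This operator lengthens each block by less than $F$, so different blocks keep disjoint exponents. Hence
$$\|\mathcal L_\phi q\|^2\ge\tau^2\mathcal Q(\phi),\qquad\text{where }\ \mathcal Q(\phi)=\sum_{b=1}^J\|\mathcal L_\phi f_b\|^2.$$

The form $\mathcal Q$ on $\mathbb C^{JF}$ is of the type in (2). Its symbol is $\mathbf W^*\mathbf W$, where $\mathbf W=(\zeta^jf_b^{(j)})_{b,j}$ and $|\det\mathbf W|=|W|$ on the circle. By (2) and (13), the geometric mean of its eigenvalues is at least $2^{-8F}$.

Bounding the entries of $\mathbf W$ shows that every eigenvalue is at most $N^{3J}$. So at least half of the eigenvalues are at least $2^{-16F}N^{-3J}$. On a subspace of dimension at least $JF/2$, we therefore have
$$\|\mathcal L_\phi q\|\ge\tau\,2^{-8F}N^{-3J/2}\|\phi\|. \tag{14}$$
Let $\mathcal V$ be the image of this subspace under $\phi\mapsto\mathcal L_\phi q$. Then $\dim\mathcal V\ge JF/2$.

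*Step 3: the trace bound.* Let $R=\{\omega:|p(e(\omega))|\ge\tau/\Lambda\}$. Let $R_0$ be the set of $\omega$ for which $e(\omega)$ is within $1/(100N)$ of a root of $q$. Then $|R_0|\le1/100$.

Outside $R_0$, differentiating the factorization of $q$ gives $|q^{(j)}|\le(100N^2)^j|q|$. Outside $R$, we have $|q|\le2N\tau/\Lambda$. Thus, outside $R\cup R_0$,
$$|\mathcal L_\phi q|\le\sqrt{JF}\,(100N^2)^J\,\frac{2N\tau}{\Lambda}\,\|\phi\|.$$
For large $C_3$, comparison with (14) shows that every member of $\mathcal V$ has at least half of its energy on $R\cup R_0$.

All members of $\mathcal V$ have exponents in one set of size at most $8JF$. An orthonormal basis $(v_l)$ of $\mathcal V$ therefore satisfies $\sum_l|v_l|^2\le8JF$ on the circle. Integrating over $R\cup R_0$,
$$JF/4\le8JF\,(|R|+1/100).$$
So $|R|>1/50$. Since $\tau/\Lambda\ge\Lambda^{-\log_2s-2}$, the theorem follows. ∎

**Proof of Theorem 3.** Each stream is supported on at most $S+1$ intervals of length at most $F$, with at least $3F$ positions between them. For a difference of two streams, merge intervals whenever fewer than $F$ positions separate them.

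No merged block contains two intervals of the same stream. Indeed, between two such intervals lies a run of $3F$ positions. The other stream meets this run in at most one interval, leaving $F$ consecutive positions free. Every merged block therefore has length at most $3F$.

Apply Theorem 4 with $s\le2S+2$, and put $\epsilon=\exp(-C(S+F)\log^2N)$. For each nonzero $z\in\mathcal M-\mathcal M$, the set
$$\Omega_z=\Big\{\omega:\Big|\sum_tz_te(\omega t)\Big|^2\ge\epsilon^2\|z\|^2\Big\}$$
has measure at least $1/50$.

There are at most $(N+1)^{2S}$ choices of spike locations. For each choice, membership of a given frequency in $\Omega_z$ is a polynomial inequality of degree $4$ in $2(S+F)$ variables. On any $v\ge2(S+F)$ frequencies, the sets $\Omega_z$ thus cut out at most
$$(N+1)^{2S}\big(Cv/(S+F)\big)^{2(S+F)}$$
subsets. Their VC dimension is consequently $O(S\log N+F)$.

The $\varepsilon$-net theorem [20] says that, for a family of VC dimension $v$, a sample of $C(v+\log N)$ independent points meets every member of measure at least $1/50$, with probability at least $1-1/N$. On this event $\alpha\ge\epsilon$. Since $\beta\le\sqrt{MN}\le N$, the theorem follows. ∎

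## References

[1] C. Hegde and R. G. Baraniuk, "Sampling and recovery of pulse streams," arXiv:1004.3273, 2010.

[2] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, 2002.

[3] P. L. Dragotti, M. Vetterli, and T. Blu, "Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang–Fix," *IEEE Trans. Signal Process.*, 2007.

[4] R. Tur, Y. C. Eldar, and Z. Friedman, "Innovation rate sampling of pulse streams with application to ultrasound imaging," arXiv:1003.2822.

[5] J. Tropp, M. Wakin, M. Duarte, D. Baron, and R. Baraniuk, "Random filters for compressive sampling and reconstruction," *ICASSP*, 2006.

[6] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[7] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, 1993.

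[8] F. L. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," in *Complex Analysis, Operators, and Related Topics*, Birkhäuser, 2000.

[9] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968; R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, 1993.

[10] E. Matusiak and Y. C. Eldar, "Sub-Nyquist sampling of short pulses," arXiv:1010.3132.

[11] V. Saligrama and M. Zhao, "Compressed blind de-convolution of filtered sparse processes," arXiv:0910.0239.

[12] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[13] K. Lee and M. Junge, "RIP-like properties in subsampled blind deconvolution," arXiv:1511.06146.

[14] P. Jung and P. Walk, "Sparse model uncertainties in compressed sensing with application to convolutions and sporadic communication," arXiv:1404.0218.

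[15] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, 1967.

[16] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *STOC*, 2015.

[17] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

[18] W. O. Amrein and A. M. Berthier, "On support properties of $L^p$-functions and their Fourier transforms," *J. Funct. Anal.*, 1977.

[19] S. N. Karp and K. Purbhoo, "Universal Plücker coordinates for the Wronski map and positivity in real Schubert calculus," arXiv:2309.04645.

[20] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, 1987; A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.
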